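\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\hfill$\triangleleft$\par\medskip}

\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\qf}{q_{\mathrm{free}}}
\newcommand{\qc}{q_{\mathrm{com}}}

\title{The communication cost of commuting Laplacians\\ in linear interconnected multi-agent systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

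\begin{document}
\maketitle

\begin{abstract}
Spectral conditions for the consensusability of physically coupled agents are often derived by assuming that the physical and communication Laplacians commute. We ask what this requirement costs, measured by the largest number of communication links at an agent. We consider identical, strictly unstable, controllable single-input agents with a common static gain, undirected graphs, and sufficiently weak physical coupling. Without commutation, the cost is bounded independently of the number $N$ of agents. With commutation, on a physical chain or grid of fixed dimension, the cost is $\Theta(N)$ for almost all physical weights and $\Theta(\log N)$ for equal weights, and no choice of positive weights keeps it bounded. The linear bound follows from a locality theorem. One case of that theorem says that, for almost all weights on any connected graph of diameter at least $700q$, a matrix that commutes with the Laplacian and has at most $q$ nonzero off-diagonal entries per row is a polynomial of degree at most $130q$ in the Laplacian.
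\end{abstract}

\section{Introduction}

\subsection{Motivation and state of the art}

In a linear interconnected multi-agent system (LIMAS), the agents interact through two graphs. The physical graph comes with the plant, and the communication graph carries the data used by the controllers. The system is consensusable if some common feedback gain drives all differences between the agent states to zero.

Without physical coupling, You and Xie \cite{you} characterize the consensusability of discrete-time single-input agents through their unstable eigenvalues and the eigenratio of the communication Laplacian. Turan, Xu and Ferrari-Trecate \cite{turan1,turan2} give spectral conditions for LIMASs. For agents of order greater than one they assume that the two Laplacians commute, which splits the network into independent modes. They offer two examples, proportional Laplacians and a uniformly weighted complete graph, and point out that a general description of commuting pairs is missing. Commuting Laplacians are used in the same way in the study of synchronization \cite{boccaletti,sorrentino}, where equations for the non-commuting case are also available \cite{delgenio}.

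Matrices that commute with a given Laplacian are known in graph signal processing as shift-invariant filters. If the spectrum is simple, they are the polynomials of degree at most $N-1$ in the Laplacian \cite{sandryhaila}. This description does not tell us which of them are sparse. Lu et al.\ \cite{lu} describe the Laplacians with prescribed eigenvectors as a polyhedral cone. They also exhibit sparse operators that commute with the Laplacian of a uniform chain and join very distant nodes.

The closest results on the price of a structural constraint concern translation invariance. Abelian Cayley graphs of bounded degree have a vanishing spectral gap \cite{fmt} and give slow average consensus \cite{carli}, while logarithmic degree suffices for a constant gap \cite{alon}. These results rely on a group of symmetries, which commutation with a weighted Laplacian does not provide. To our knowledge, it has not been asked whether commutation is compatible with consensus over sparse communication graphs.

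\subsection{Objectives and contributions}

We fix the agents and the physical graph, and let the designer choose the communication graph, its weights and the gain. The cost of a design is the largest number of links at an agent. For strictly unstable, controllable and weakly coupled agents (Assumptions~\ref{ass:unstable} and~\ref{ass:weak}) on a grid of fixed dimension, we prove that the least cost behaves as follows.

\begin{center}
\begin{tabular}{llll}
\hline
Laplacians & Physical weights & Least cost & Result\\
\hline
unconstrained & arbitrary & $O(1)$ & Proposition~\ref{prop:free}\\
commuting & generic & $\Theta(N)$ & Proposition~\ref{prop:generic}\\
commuting & equal & $\Theta(\log N)$ & Proposition~\ref{prop:equal}\\
commuting & arbitrary positive & tends to infinity & Proposition~\ref{prop:all}\\
\hline
\end{tabular}
\end{center}

The first line is a baseline obtained by standard tools. The second says that, on a grid with generic weights, no commuting design improves on the complete graph by more than a constant factor.

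The main tool is Proposition~\ref{prop:local}. It shows that, for generic weights on a connected graph of large enough diameter, every sparse matrix commuting with the Laplacian is a polynomial of low degree in it. This gives a partial answer to the question on commuting pairs raised in \cite{turan1,turan2}. It also yields a lower bound on the cost for generic weights on any connected physical topology (Proposition~\ref{prop:topology}).

Section~\ref{sec:problem} states the problem and Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation}

We write $\1$ for the all-ones vector, $e_v$ for a coordinate vector, $\rho(\cdot)$ for the spectral radius and $\otimes$ for the Kronecker product. The Euclidean and spectral norms are $\|\cdot\|$, and the $\ell^1$ norm is $|\cdot|_1$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. Intervals of indices contain integers only.

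\subsection{Preliminaries on algebraic graph theory}

Graphs are undirected and have positive weights unless stated otherwise. Let $\Lcal$ be the Laplacian of a connected graph with weights $w_{uv}$ and neighbor sets $\Ncal_u$. Each weighted degree $\Lcal_{uu}$ is at most $\|\Lcal\|$, so
\begin{equation}\label{eq:energy}
f^\top\Lcal f=\frac12\sum_u\sum_{v\in\Ncal_u}w_{uv}(f_u-f_v)^2
\le\frac{\|\Lcal\|}{2}\sum_u\max_{v\in\Ncal_u}(f_u-f_v)^2 .
\end{equation}
A \emph{geodesic} is a path with the fewest edges between its ends, and $\dist(u,v)$ is that number of edges. The entry $(\Lcal^r)_{uv}$ is zero if $\dist(u,v)>r$ and nonzero if $\dist(u,v)=r$. At most $2r+1$ nodes of a geodesic lie within distance $r$ of any given node.

The \emph{grid} of dimension $D\ge1$ and side $m\ge2$ has the $N=m^D$ nodes $\{0,\dots,m-1\}^D$, with $u$ and $v$ adjacent when $|u-v|_1=1$. For $D=1$ it is a chain. A property holds for \emph{generic} weights if it holds outside the zero set of a nonzero polynomial in the weights. It then holds with probability one for weights drawn from any density.

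\section{Problem Formulation}\label{sec:problem}

We use the model of \cite{turan1}. A physical graph $\Gcal_p$ with weights $a_{ij}$ and a connected communication graph $\Gcal_c$ with weights $b_{ij}$ share a set $\Vcal$ of $N\ge2$ nodes. Agent $i$ has state $x_i\in\RR^n$ and a scalar input, and obeys
\begin{equation}\label{eq:limas}
x_i^+=Ax_i+A_p\sum_{j\in\Ncal_i^p}a_{ij}(x_j-x_i)+Bu_i,\qquad
u_i=K\sum_{j\in\Ncal_i^c}b_{ij}(x_i-x_j).
\end{equation}
Let $\Lcal_p,\Lcal_c$ be the two Laplacians and $\tilde\Lcal_p,\tilde\Lcal_c$ their restrictions to $\1^\perp$. The LIMAS is \emph{consensusable} if some $K\in\RR^{1\times n}$ gives $x_i-x_j\to0$ for all $i,j$ and all initial states. Equivalently, some $K$ makes
\begin{equation}\label{eq:closed}
\I\otimes A-\tilde\Lcal_p\otimes A_p+\tilde\Lcal_c\otimes BK
\end{equation}
Schur stable. Edges of $\Gcal_c$ are called \emph{links}. Distances, geodesics and diameters always refer to $\Gcal_p$.

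The matrices $A,A_p,B$ and a number $\Lambda>0$ are fixed while the network grows.

\begin{assumption}\label{ass:unstable}
The agents are strictly unstable, that is, $\rho(A)>1$.
\end{assumption}

\begin{assumption}\label{ass:weak}
The physical Laplacian satisfies $\|\Lcal_p\|\le\Lambda$. There is a gain $K_0$ such that, for every $\lambda\in[0,\Lambda]$, the pair $(A-\lambda A_p,B)$ is controllable and $A-\lambda A_p+BK_0$ is Schur stable.
\end{assumption}

\begin{remark}
If $(A,B)$ is controllable, then for any $A_p$ the conditions on $[0,\Lambda]$ hold for small $\Lambda$, by continuity. Assumption~\ref{ass:unstable} cannot be dropped from the lower bounds. For $A=A_p=B=1$ and connected $\Gcal_p$, the choice $\Lcal_c=\Lcal_p$ achieves consensus with $K$ slightly below $1$.
\end{remark}

Let $\qf(\Gcal_p)$ be the least $q$ such that some communication graph with at most $q$ links at each agent makes \eqref{eq:limas} consensusable. Define $\qc(\Gcal_p)$ in the same way, with the added constraint $\Lcal_p\Lcal_c=\Lcal_c\Lcal_p$.

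\begin{problem}[Cost of commutation]
Determine how $\qf$ and $\qc$ grow with $N$.
\end{problem}

Below, $c$ and $C$ denote positive constants that depend only on $A,A_p,B,\Lambda$ and, for grids, on $D$.

\section{Consensusability}\label{sec:main}

We begin with two spectral tests and the locality theorem. We then treat generic, equal and arbitrary physical weights in turn.

\subsection{Spectral tests and unconstrained designs}

\begin{lemma}\label{lem:tests}
Under Assumptions~\ref{ass:unstable} and~\ref{ass:weak}, there are $\eta,\varepsilon\in(0,1)$, independent of the two graphs, with the following properties.
\begin{enumerate}
\item[(a)] If $\|\tilde\Lcal_c-\I\|\le\eta$, then $K=K_0$ achieves consensus.
\item[(b)] If the Laplacians commute, $\|\Lcal_c\|=1$ and the LIMAS is consensusable, then
\begin{equation}\label{eq:gap}
f^\top\Lcal_pf+f^\top\Lcal_cf\ge\varepsilon\|f\|^2\qquad\text{for all }f\perp\1 .
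\end{equation}
\end{enumerate}
\end{lemma}

\begin{pf}
(a) This is a small-gain argument. The number
\[
H=\sup_{\lambda\in[0,\Lambda],\ |z|\ge1}\left|K_0(z\I-A+\lambda A_p-BK_0)^{-1}B\right|
\]
is finite. Take $\eta\in(0,1)$ with $\eta H<1$. Let $F$ be the matrix \eqref{eq:closed} with $K=K_0$, and let $F_0$ be the same matrix with $\tilde\Lcal_c$ replaced by $\I$. Orthogonal diagonalization of $\tilde\Lcal_p$ shows that $F_0$ is Schur stable and that $G(z)=(\I\otimes K_0)(z\I-F_0)^{-1}(\I\otimes B)$ has norm at most $H$ for $|z|\ge1$. For such $z$,
\[
\det(z\I-F)=\det(z\I-F_0)\det\big(\I-(\tilde\Lcal_c-\I)G(z)\big)\neq0 .
\]

(b) By Ackermann's formula, a gain $K'$ is a continuous function of $\lambda\in[0,\Lambda]$ and of the characteristic polynomial of $A-\lambda A_p+BK'$. Monic Schur polynomials of degree $n$ have bounded coefficients. Hence there is $\kappa$ such that $\|K'\|\le\kappa$ whenever $A-\lambda A_p+BK'$ is Schur stable for some $\lambda\in[0,\Lambda]$. Since $\rho(A)>1$, we can choose $\varepsilon\in(0,1)$ so that this matrix is unstable whenever $0\le\lambda\le\varepsilon$ and $\|K'\|\le\varepsilon\kappa$.

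Take a common orthonormal eigenbasis of $\tilde\Lcal_p$ and $\tilde\Lcal_c$, with eigenvalue pairs $(\lambda_{p,i},\lambda_{c,i})$. A gain $K$ achieving consensus makes every $A-\lambda_{p,i}A_p+\lambda_{c,i}BK$ Schur stable. One of the $\lambda_{c,i}$ equals $1$, so $\|K\|\le\kappa$. Therefore $\max\{\lambda_{p,i},\lambda_{c,i}\}>\varepsilon$ for every $i$, which gives \eqref{eq:gap}.
\end{pf}

A positive factor can be moved from $\Lcal_c$ to $K$. In all proofs of lower bounds we therefore assume $\|\Lcal_c\|=1$.

\begin{proposition}\label{prop:free}
Under Assumptions~\ref{ass:unstable} and~\ref{ass:weak}, every physical graph satisfies $\qf(\Gcal_p)\le C$ and $\qc(\Gcal_p)\le N-1$.
\end{proposition}

\begin{pf}
The Laplacian $\I-\1\1^\top/N$ commutes with $\Lcal_p$ and satisfies Lemma~\ref{lem:tests}(a). This proves the second bound, and also the first for bounded $N$.

Fix an even $q\ge4$ with $2\sqrt{q-1}<\eta q$. By Friedman's theorem \cite{friedman}, for all large $N$ there is a $q$-regular graph on $N$ nodes whose adjacency eigenvalues on $\1^\perp$ have modulus at most $2\sqrt{q-1}+o(1)$. Give each of its edges weight $1/q$ and apply Lemma~\ref{lem:tests}(a).
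\end{pf}

\subsection{Sparse matrices that commute with a generic Laplacian}

This subsection concerns only the connected graph $\Gcal_p$. Its arguments build up the graph by attaching paths through weak edges.

Let $L$ be a Laplacian on a node set $S$, and let $L_E$ be the Laplacian of a path $y_1,\dots,y_h$ disjoint from $S$. Join $v\in S$ to $y_1$ by an edge of weight $t>0$. Conjugating the resulting Laplacian by $\operatorname{diag}(\I,-t^{-1}\I)$ gives
\begin{equation}\label{eq:limit}
\begin{bmatrix}L+te_ve_v^\top&t^2e_ve_{y_1}^\top\\ e_{y_1}e_v^\top&L_E+te_{y_1}e_{y_1}^\top\end{bmatrix}
\ \xrightarrow{\ t\to0\ }\
\hat L=\begin{bmatrix}L&0\\ e_{y_1}e_v^\top&L_E\end{bmatrix}.
\end{equation}
Generic controllability and generic simplicity of the spectrum are known \cite{goldin,poignard}. We include a short proof of the form that we use.

\begin{lemma}\label{lem:generic}
\begin{enumerate}
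\item[(a)] Let $v_0$ be a node of a connected graph with Laplacian $L$. For generic weights, the entries of $(\lambda\I-L)^{-1}e_{v_0}$ are linearly independent functions of $\lambda$, and $L$ has simple eigenvalues.
\item[(b)] For a path with $h\ge2$ nodes, the lists $(\mu_2,\dots,\mu_h)$ of nonzero Laplacian eigenvalues obtained from positive weights contain a nonempty open subset of $\RR^{h-1}$.
\end{enumerate}
\end{lemma}

\begin{pf}
(a) The independence is equivalent to controllability of $(L,e_{v_0})$, which forces the symmetric matrix $L$ to have simple eigenvalues. Controllability means that a polynomial in the weights is nonzero. It thus suffices to find suitable positive weights on a spanning tree, with weight zero on the other edges.

Grow the tree from $v_0$, one leaf at a time, using \eqref{eq:limit} with $h=1$ and $L_E=0$. Let $r=(\lambda\I-L)^{-1}e_{v_0}$. The entries of $(\lambda\I-\hat L)^{-1}e_{v_0}$ are those of $r$ together with $r_v/\lambda$. Each entry of $r$ has a simple pole at $0$, with residue $1/|S|$. The new entry has a double pole there, so it is independent of the others. Hence $(\hat L,e_{v_0})$ is controllable, and controllability persists for small $t>0$.

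(b) We show by induction that, at some positive weights, the nonzero eigenvalues are simple and have a nonsingular Jacobian with respect to the weights. For one node there is nothing to prove. Extend a path with $h$ nodes by an edge of weight $t$. At $t=0$, the restriction of the new Laplacian to $\1^\perp$ has the simple eigenvalues $\mu_2,\dots,\mu_h,0$. The last one does not depend on the old weights. Its eigenvector is $(1,\dots,1,-h)^\top$, so its derivative in $t$ is $(h+1)/h$. The Jacobian is therefore block triangular and nonsingular at $t=0$, and it stays nonsingular for small $t>0$.
\end{pf}

Fix a symmetric set $Z$ of ordered pairs of distinct nodes. We call $u$ and $v$ \emph{partners} if $(u,v)\in Z$. For a square matrix $L$ indexed by $S\subseteq\Vcal$, define
\[
\Pcal(L)=\{p\in\RR[\lambda]:\ \deg p<|S|,\ \ p(L)_{uv}=0\text{ for all partners }u,v\in S\}.
\]
This space is the kernel of a matrix whose entries are polynomials in those of $L$. So its dimension does not increase under small perturbations of $L$. The space is also unchanged by diagonal similarity.

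Call $S$ \emph{connected} if it induces a connected subgraph of $\Gcal_p$. For such $S$, let $\nu(S)$ be the minimum of $\dim\Pcal(L)$ over the Laplacians of this subgraph with arbitrary real weights. The minimum is attained at generic weights.

\begin{lemma}\label{lem:attach}
Let $S$ be connected, and let $v,y_1,\dots,y_h$ be a path in $\Gcal_p$ with $v\in S$ and $y_1,\dots,y_h\notin S$. If $y_h$ has at least $h$ partners in $S$, then $\nu(S\cup\{y_1,\dots,y_h\})\le\nu(S)$.
\end{lemma}

\begin{pf}
Choose generic positive weights on $S$, with Laplacian $L$ and characteristic polynomial $\chi$. Let $J\subseteq S$ consist of $h$ partners of $y_h$. By Lemma~\ref{lem:generic}(a), the polynomials
\[
\psi_u(\lambda)=\chi(\lambda)\,[(\lambda\I-L)^{-1}]_{vu},\qquad u\in J,
\]
are linearly independent. Hence the vectors $(\psi_u(\mu))_{u\in J}$, $\mu\in\RR$, span $\RR^h$. The vector at $\mu=0$ is nonzero, because $\psi_u(0)=\chi'(0)/|S|$. With $\mu_1=0$, the determinant $\det[\psi_u(\mu_j)]_{u\in J,\,1\le j\le h}$ is therefore a nonzero polynomial in $\mu_2,\dots,\mu_h$. By Lemma~\ref{lem:generic}(b), we can put positive weights on $y_1,\dots,y_h$ so that this determinant is nonzero at the eigenvalues $\mu_1,\dots,\mu_h$ of $L_E$. For $h=1$ no choice is needed. These eigenvalues are then distinct.

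Give weight $t$ to the edge $\{v,y_1\}$ and weight zero to all remaining new edges. By \eqref{eq:limit}, it suffices to show that $\dim\Pcal(\hat L)\le\dim\Pcal(L)$.

The upper left block of $p(\hat L)$ is $p(L)$. So reduction modulo $\chi$ is a linear map from $\Pcal(\hat L)$ to $\Pcal(L)$. An element of its kernel has the form $p=\chi g$ with $\deg g<h$. Let $\chi_E$ be the characteristic polynomial of $L_E$. For $u\in J$,
\[
[(\lambda\I-\hat L)^{-1}]_{y_hu}
=[(\lambda\I-L_E)^{-1}]_{y_hy_1}\,[(\lambda\I-L)^{-1}]_{vu}
=\frac{\gamma\,\psi_u(\lambda)}{\chi_E(\lambda)\chi(\lambda)},
\]
where $\gamma\ne0$ is, up to sign, the product of the path weights. Cauchy's formula for $p(\hat L)$ gives
\[
0=p(\hat L)_{y_hu}=\gamma\sum_{j=1}^h\psi_u(\mu_j)\frac{g(\mu_j)}{\chi_E'(\mu_j)},\qquad u\in J .
\]
Thus $g$ vanishes at $h$ distinct points, so $g=0$ and the map is injective.
\end{pf}

For positive integers $M$ and $W$, an \emph{$(M,W)$-fan} is a family of $W$ geodesics with $21M$ nodes each, such that
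\begin{itemize}
\item all of them begin with the same sequence of $2M$ nodes, called the \emph{head};
\item their parts after the first $3M$ nodes, called the \emph{tails}, are pairwise disjoint.
\end{itemize}

\begin{proposition}[Locality]\label{prop:local}
For generic weights on a connected graph $\Gcal_p$, the following holds for every integer $q\ge1$. Let $X$ be a real matrix that commutes with $\Lcal_p$ and has at most $q$ nonzero off-diagonal entries in each row. If $\Gcal_p$ contains an $(M,W)$-fan with $MW>32q$, then
\[
X=p(\Lcal_p)\quad\text{with}\quad\deg p\le4M-2 .
\]
In particular, if $\diam\Gcal_p\ge700q$, then $X$ is a polynomial of degree at most $130q$ in $\Lcal_p$.
\end{proposition}

\begin{pf}
There are finitely many sets $Z$. For generic weights we may therefore assume that $\dim\Pcal(\Lcal_p)=\nu(\Vcal)$ for all of them, and that $\Lcal_p$ has simple eigenvalues. Then $X=p(\Lcal_p)$ with $\deg p<N$, and $X$ is symmetric. Call distinct nodes $u,v$ \emph{linked} if $X_{uv}\ne0$.

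We will choose an integer $T\le4M-2$ and declare two nodes partners when they are not linked and their distance exceeds $T$. The space $\Pcal(\Lcal_p)$ then contains $p$ and all polynomials of degree at most $T$. Call a connected set $S$ \emph{rigid} if $\nu(S)\le T+1$. If $\Vcal$ is rigid, comparing dimensions gives $\deg p\le T$. So it remains to choose $T$ and prove that $\Vcal$ is rigid.

\emph{Step 1: choice of $T$.} At most $2Mq$ linked pairs meet the head, and $2Mq/W<M^2/16$. Hence some geodesic $v_1,\dots,v_{21M}$ of the fan has fewer than $M^2/16$ linked pairs between the head and its tail. Put a \emph{mark} at $(i,j)$ if $i\le2M$, $j>3M$ and $v_i,v_j$ are linked.

Call $(i,j)\in[1,M]\times[3M+1,4M]$ \emph{crowded} if, for some $k\ge1$, the square
\[
[i,i+2k-2]\times[j,j+2k-2]
\]
contains at least $k^2$ marks. Select one such square for each crowded point. Go through these squares in order of decreasing size, keeping each one that is disjoint from those already kept. Every selected square meets a kept square that is at least as large. A kept square with parameter $k$ accounts in this way for at most $(4k-3)^2<16k^2$ crowded points. The number of crowded points is thus at most $16$ times the number of marks, which is less than $M^2$.

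Fix a point $(i_0,j_0)\in[1,M]\times[3M+1,4M]$ that is not crowded, and set $T=j_0-i_0-1\le4M-2$.

\emph{Step 2: a long rigid segment.} The set $\{v_{i_0},\dots,v_{j_0-1}\}$ has $T+1$ nodes, so it is rigid. Let $j\ge j_0$ be the largest index for which $S_0=\{v_{i_0},\dots,v_{j-1}\}$ is rigid. We claim that $j>20M$.

Suppose that $j\le20M$, and put $k=\min\{j-j_0+1,\lceil M/2\rceil\}$. Let $0\le l<k$. By Lemma~\ref{lem:attach} and the maximality of $j$, the node $v_{j+l}$ has at most $l$ partners in $S_0$. The $k+l$ nodes $v_{i_0},\dots,v_{i_0+k+l-1}$ belong to both $S_0$ and the head. Their distance from $v_{j+l}$ is at least $j-k+1-i_0\ge T+1$. So at least $k$ of them are linked to $v_{j+l}$.

Summing over $l$, we find at least $k^2$ marks in $[i_0,i_0+2k-2]\times[j,j+k-1]$. If $k=\lceil M/2\rceil$, this exceeds the total number of marks. Otherwise $j=j_0+k-1$, and $(i_0,j_0)$ is crowded. Both cases are impossible, which proves the claim. In particular, $S_0$ contains the $19M$ nodes of $\Gamma=\{v_{M+1},\dots,v_{20M}\}$.

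\emph{Step 3: the whole graph.} Let $S$ be a maximal rigid set containing $S_0$. Lemma~\ref{lem:attach}, applied to a shortest path from $S$, shows that
\begin{equation}\label{eq:few}
\text{a node at distance $h\ge1$ from $S$ has fewer than $h$ partners in $S$.}
\end{equation}
Let $Y$ consist of the nodes in positions $3M+1,\dots,12M$ on the $W$ geodesics of the fan. A node $y\in Y\setminus S$ lies within distance $10M$ of $v_{2M}\in S$, so it has fewer than $10M$ partners in $\Gamma$. At most $2T+1<8M$ nodes of $\Gamma$ lie within distance $T$ of $y$. Hence $y$ is linked to more than $M$ nodes of $\Gamma$. At most $19Mq$ linked pairs meet $\Gamma$, so $|Y\setminus S|\le19q$.

Suppose that $S\ne\Vcal$, and take a node $y$ at distance $1$ from $S$. Each tail has $9M$ nodes in $Y$, and more than $M$ of them are farther than $T$ from $y$. This gives more than $MW>32q$ nodes. At most $19q$ of them lie outside $S$, and at most $q$ are linked to $y$. So $y$ has a partner in $S$, contrary to \eqref{eq:few}. Therefore $\Vcal$ is rigid.

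For the last statement, take $W=1$ and $M=32q+1$. Then $21M\le700q$ and $4M-2\le130q$.
\end{pf}

\begin{remark}
The bound $130q$ has the right order, since on a chain $\Lcal_p^r$ has at most $2r$ nonzero off-diagonal entries per row. Genericity is needed. With equal weights, the matrices $F_s$ of Section~\ref{sec:equal} commute with the chain Laplacian, have at most two nonzero entries per row, and can join opposite ends of the chain.
\end{remark}

\subsection{Generic physical weights}

Proposition~\ref{prop:local} forces the links of a sparse commuting graph to be short, whereas on a grid \eqref{eq:gap} requires long ones.

\begin{proposition}\label{prop:generic}
Let Assumptions~\ref{ass:unstable} and~\ref{ass:weak} hold, and let $\Gcal_p$ be a grid of dimension $D$ with generic weights. Then
\[
cN\le\qc(\Gcal_p)\le N-1 .
\]
\end{proposition}

\begin{pf}
The upper bound is in Proposition~\ref{prop:free}. Since $\qc\ge1$, it suffices to prove the lower bound for large $m$. Put $M=\lfloor\sqrt\varepsilon\,m/21\rfloor$, so that $21M\le m$.

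We construct a fan with head $0,e_1,\dots,(2M-1)e_1$. For each $s\in\ZZ_{\ge0}^D$ with $|s|_1=M$, continue by $M$ coordinate-increasing steps to $(2M-1)e_1+s$, and then by $18M$ steps in direction $e_1$. These paths are geodesics of the grid. Their tails are disjoint because $s_2,\dots,s_D$ determine $s$. Their number is
\[
W=\binom{M+D-1}{D-1}\ge\frac{M^{D-1}}{(D-1)!}.
\]

Suppose that $32\qc<MW$, and take a communication graph attaining $\qc$. By Proposition~\ref{prop:local}, each of its links joins nodes at distance less than $4M$. The vector $f_v=e_1^\top v-(m-1)/2$ is orthogonal to $\1$ and has $\|f\|^2=N(m^2-1)/12$. By \eqref{eq:energy},
\[
f^\top\Lcal_pf\le\Lambda N/2,\qquad f^\top\Lcal_cf\le8M^2N .
\]
Now \eqref{eq:gap} gives $\varepsilon(m^2-1)\le6\Lambda+96M^2\le6\Lambda+\varepsilon m^2/4$, which is false for large $m$. Hence $\qc\ge M^D/(32(D-1)!)\ge cN$.
\end{pf}

A weaker bound holds for every connected topology.

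\begin{proposition}\label{prop:topology}
Let Assumptions~\ref{ass:unstable} and~\ref{ass:weak} hold, and let $\Gcal_p$ be connected, with generic weights. Let $\lambda_0$ be the smallest positive eigenvalue of the Laplacian $\Lcal_0$ of the same graph with unit weights. Then
\[
\qc(\Gcal_p)\ge\min\left\{\frac{\diam\Gcal_p}{700},\ c\,\lambda_0^{-1/3}\right\}.
\]
\end{proposition}

\begin{pf}
Take a communication graph attaining $q=\qc$, and suppose that $\diam\Gcal_p\ge700q$. By Proposition~\ref{prop:local}, $\Lcal_c$ is a polynomial in $\Lcal_p$ of degree $r$, with $1\le r\le130q$. Every link joins nodes at distance at most $r$, and every pair at distance exactly $r$ is a link.

Each node $v$ is the end of a geodesic with $2r$ edges, because $\diam\Gcal_p\ge4r$. If $\dist(y,v)\le r$, the distance from $y$ along this geodesic starts at most at $r$ and ends at least at $r$. So $y$ is linked to one of its $2r+1$ nodes. Consequently, at most $(2r+1)q$ nodes lie within distance $r$ of $v$.

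Route each link along a geodesic. The links routed through a physical edge at $v$ have their ends within distance $r$ of $v$. Weighted communication degrees are at most $1$, so these links have total weight at most $(2r+1)q$. The Cauchy--Schwarz inequality along each route gives $\Lcal_c\preceq r(2r+1)q\,\Lcal_0$. Also $\Lcal_p\preceq\Lambda\Lcal_0$. Applying \eqref{eq:gap} to an eigenvector of $\Lcal_0$ for $\lambda_0$ yields
\[
\varepsilon\le\big(\Lambda+r(2r+1)q\big)\lambda_0\le Cq^3\lambda_0 .
\]
\end{pf}

\begin{remark}
The diameter of connected graphs of bounded degree tends to infinity with $N$. On such graphs, with generic weights, $\qc$ can therefore stay bounded only if $\lambda_0$ stays away from zero, that is, only if the physical topologies are themselves expanders. This excludes planar networks of bounded degree, for which $\lambda_0=O(1/N)$ \cite{spielman}.
\end{remark}

\subsection{Equal physical weights}\label{sec:equal}

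The upper bound below applies the sampling argument of \cite{alon} to sparse operators of the kind found in \cite{lu}. The lower bound uses a pigeonhole argument familiar from Abelian Cayley graphs \cite{fmt,carli}. Our communication graph need not be translation invariant, so we first have to identify some of its eigenvectors.

We use two classical facts. \emph{Dirichlet's theorem} states that, for real $\alpha_1,\dots,\alpha_s$ and an integer $Q\ge2$, some integer $k\in[1,Q^s]$ puts every $k\alpha_i$ within $1/Q$ of an integer. \emph{Mann's theorem} \cite{mann} concerns a vanishing linear combination of $s$ roots of unity with nonzero rational coefficients. If no nonempty proper subsum vanishes, then the order of the ratio of any two of the roots divides the product of the primes up to $s$.

\begin{proposition}\label{prop:equal}
Let Assumptions~\ref{ass:unstable} and~\ref{ass:weak} hold, and let $\Gcal_p$ be a grid of dimension $D$ with equal weights. Then
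\[
c\log N\le\qc(\Gcal_p)\le C\log N .
\]
Moreover, in any commuting design that achieves consensus, every agent has at least $c\log N$ links.
\end{proposition}

\begin{pf}
Let $w\le\Lambda$ be the common weight. An orthogonal eigenbasis of $\Lcal_p$ is indexed by $\theta_1,\dots,\theta_D\in\{\pi k/m:0\le k<m\}$. The eigenvectors, as functions of the node $y=(y_1,\dots,y_D)$, and their eigenvalues are
\begin{equation}\label{eq:cos}
\prod_{j=1}^D\cos\big(\theta_j(y_j+\tfrac12)\big),\qquad 4w\sum_{j=1}^D\sin^2(\theta_j/2).
\end{equation}

\emph{Upper bound.} Extend a function $f$ on $\{0,\dots,m-1\}$ to $\ZZ$ by the rules $f(-1-y)=f(y)=f(y+2m)$, and define
\[
(F_sf)(y)=\tfrac12\big(f(y+s)+f(y-s)\big).
\]
The matrix $F_s$ is stochastic and has at most two nonzero entries per row. It has the eigenvectors \eqref{eq:cos} for $D=1$, with eigenvalues $\cos(\theta_1s)$, so it is symmetric. Thus $F_{s_1}\otimes\dots\otimes F_{s_D}$ is symmetric and stochastic, and it commutes with $\Lcal_p$.

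Draw $s_1,\dots,s_D$ independently and uniformly from $\{0,\dots,2m-1\}$. On each nonconstant eigenvector \eqref{eq:cos}, the eigenvalue $\prod_j\cos(\theta_js_j)$ lies in $[-1,1]$ and has mean zero. Let $\bar F$ be the average of $r=\lceil2\eta^{-2}\log(2N)\rceil$ independent matrices of this kind. By Hoeffding's inequality, the norm of $\bar F$ on $\1^\perp$ exceeds $\eta$ with probability at most $2(N-1)e^{-r\eta^2/2}<1$. For some outcome, $\Lcal_c=\I-\bar F$ therefore satisfies Lemma~\ref{lem:tests}(a). It is a commuting Laplacian with at most $2^Dr$ links at each agent.

\emph{Lower bound.} Let $P$ be the product of the primes up to $2D+2$. We first show that the eigenvalue indexed by $(\theta,\dots,\theta)$ is simple when $0<\theta<2/(P\sqrt D)$. Suppose that $(\theta_1,\dots,\theta_D)$ gives the same eigenvalue. Then $\theta_j/\pi\le\sin(\theta_j/2)\le\sqrt D\,\theta/2<1/P$, and
\[
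\sum_{j=1}^D\big(e^{\mathrm i\theta_j}+e^{-\mathrm i\theta_j}\big)-De^{\mathrm i\theta}-De^{-\mathrm i\theta}=0 .
\]
Collect equal roots of unity. If a nonzero coefficient remains, Mann's theorem applied to a minimal vanishing subsum gives two distinct roots whose ratio is a $P$th root of unity. This is impossible, since all arguments lie in $(-\pi/P,\pi/P)$. So the coefficient of $e^{\mathrm i\theta}$ vanishes, which means that every $\theta_j$ equals $\theta$.

Consider a commuting design that achieves consensus, and an agent $v$ with $q$ links. Fix an integer $Q>4$ with $\cos^D(2\pi/Q)>1-\varepsilon/2$. Apply Dirichlet's theorem to the numbers $(2y_j+1)/(4m)$, where $y\in\{v\}\cup\Ncal_v^c$ and $1\le j\le D$. We obtain $1\le k\le Q^{D(q+1)}$ such that, with $\theta=\pi k/m$,
\[
1-\varepsilon/2<f_y:=\prod_{j}\cos\big(\theta(y_j+\tfrac12)\big)\le1\qquad\text{for }y\in\{v\}\cup\Ncal_v^c .
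\]
Suppose that $\theta<\theta_0:=\min\{2/(P\sqrt D),\sqrt{\varepsilon/(2D\Lambda)}\}$. Then $f\perp\1$ is an eigenvector of $\Lcal_p$ for a simple eigenvalue, which is at most $D\Lambda\theta^2<\varepsilon/2$. By commutation, $f$ is also an eigenvector of $\Lcal_c$. Row $v$ shows that the eigenvalue is
\[
\sum_{y\in\Ncal_v^c}b_{vy}\,(1-f_y/f_v)\le\varepsilon/2 .
\]
This contradicts \eqref{eq:gap}. Hence $Q^{D(q+1)}\ge\theta_0m/\pi$. Together with $q\ge1$, this gives $q\ge c\log N$.
\end{pf}

\begin{remark}
Arbitrarily small generic errors in equal weights raise $\qc$ from order $\log N$ to order $N$. By Lemma~\ref{lem:tests}(a), the logarithmic design still achieves consensus after such a perturbation, as long as $\|\Lcal_p\|\le\Lambda$. For large $N$ it no longer commutes with $\Lcal_p$, so a test that assumes commutation cannot certify it.
\end{remark}

\subsection{Arbitrary physical weights}

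Special weights might still allow a bounded cost. To exclude this, we pass to a continuum limit in which the links become partial isometries of the cube. A \emph{motion} is a map $\xi\mapsto\Pi\xi+b$ of $\RR^D$, where $\Pi$ is a signed permutation matrix and $b\in\RR^D$.

\begin{lemma}\label{lem:isometry}
Let $E\subseteq\RR^D$, and let $\phi:E\to\RR^D$ preserve $\ell^1$ distances. There are countably many motions such that, at almost every point of $E$, the map $\phi$ agrees with one of them.
\end{lemma}

\begin{pf}
We may assume that $E$ is closed, and we extend $\phi$ to a Lipschitz map on $\RR^D$. By the theorems of Lebesgue and Rademacher, almost every $\xi\in E$ is a density point of $E$ at which $\phi$ is differentiable. At such a point, each $h\in\RR^D$ is the limit as $t\downarrow0$ of vectors $h_t$ with $\xi+th_t\in E$. The derivative is therefore a linear $\ell^1$ isometry, that is, a signed permutation.

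There are finitely many signed permutations, and we treat them separately. After composing $\phi$ with the inverse of one, it suffices to consider the set $E'$ of those points at which the derivative is $\I$.

Let $\xi\in E'$ and $\zeta\in E$ differ in every coordinate. Let $\sigma\in\{\pm1\}^D$ be the sign vector of $\xi-\zeta$, and put $h=\phi(\xi)-\phi(\zeta)$. The identity $|\phi(\xi+th_t)-\phi(\zeta)|_1=|\xi+th_t-\zeta|_1$ reads
\[
(1+t)|h|_1=\sigma^\top(\xi-\zeta)+t\,\sigma^\top h+o(t).
\]
Thus $\sigma^\top h=|h|_1=\sigma^\top(\xi-\zeta)$, which we rewrite as
\begin{equation}\label{eq:shift}
\sigma^\top(\phi(\xi)-\xi)=\sigma^\top(\phi(\zeta)-\zeta).
\end{equation}
Since $\xi$ is a density point, every sign vector $\sigma$ arises from some $\zeta_\sigma\in E$. The same $\zeta_\sigma$ gives the same sign vector for all points of $E'$ near $\xi$. By \eqref{eq:shift}, $\phi(\xi)-\xi$ is locally constant on $E'$. It therefore takes countably many values there.
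\end{pf}

\begin{proposition}\label{prop:all}
Let Assumptions~\ref{ass:unstable} and~\ref{ass:weak} hold along a sequence of grids of fixed dimension $D$, with $m\to\infty$ and arbitrary positive weights. Then $\qc\to\infty$.
\end{proposition}

\begin{pf}
Suppose instead that, along a subsequence, there are commuting designs that achieve consensus with at most $q$ links at each agent. Write $R_m(v)=\{v\}\cup\Ncal_v^c$.

\emph{Step 1: a limit of the communication graphs.} For $s>\max\{1,\Lambda\}$, the commuting matrices $s\I-\Lcal_p$ and $s\I-\Lcal_c$ have nonnegative entries and positive diagonals. Let $v,v'$ be physical neighbors and let $y'\in R_m(v')$. The $(v,y')$ entry of $(s\I-\Lcal_p)(s\I-\Lcal_c)$ is positive. So is that of the reversed product, and hence some $y\in R_m(v)$ has $|y-y'|_1\le1$. It follows that $R_m$ is $1$-Lipschitz for the Hausdorff distance induced by $|\cdot|_1$.

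Rescale the grid by $1/m$, and extend $R_m$ to $[0,1]^D$ by taking a nearest grid point. The nonempty subsets of the cube with at most $q+1$ points form a compact metric space. By the Arzel\`a--Ascoli argument, a subsequence of the rescaled maps converges uniformly to a $1$-Lipschitz map $R$ into this space. Symmetry passes to the limit: $\zeta\in R(\xi)$ if and only if $\xi\in R(\zeta)$.

\emph{Step 2: the limit is covered by motions.} For an integer $t\ge1$, consider the pairs $(\xi,\zeta)$ with $\zeta\in R(\xi)$ such that, in each of $R(\xi)$ and $R(\zeta)$, distinct points are more than $2/t$ apart. Split these pairs into finitely many classes, in each of which both $\xi$ and $\zeta$ vary by at most $1/t$ in $\ell^1$.

Let $(\xi,\zeta)$ and $(\xi',\zeta')$ be in one class. Some $\zeta''\in R(\xi')$ satisfies $|\zeta-\zeta''|_1\le|\xi-\xi'|_1$. Then $|\zeta''-\zeta'|_1\le2/t$, so $\zeta''=\zeta'$. Hence $|\zeta-\zeta'|_1\le|\xi-\xi'|_1$, and symmetry gives the reverse inequality. Each class is thus the graph of a map that preserves $\ell^1$ distances.

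Every pair with $\zeta\in R(\xi)$ is covered for some $t$. Lemma~\ref{lem:isometry} therefore gives motions $g_i(\xi)=\Pi_i\xi+b_i$, $i=1,2,\dots$, with $R(\xi)\subseteq\{g_i(\xi):i\ge1\}$ for almost every $\xi$.

\emph{Step 3: a vector violating \eqref{eq:gap}.} Fix $\tau\in(0,1)$. The sets $R(\xi)$ are finite, so for some $l$ we have $R(\xi)\subseteq\{g_1(\xi),\dots,g_l(\xi)\}$ outside a set of measure at most $\tau$. By Dirichlet's theorem, there is an integer $k\ge1$ such that every coordinate of $kb_1,\dots,kb_l$ is within $\tau$ of an integer. The function
\[
\varphi(\xi)=\sum_{j=1}^D\cos(2\pi k\xi_j)
\]
is invariant under signed permutations. Hence $|\varphi(g_i(\xi))-\varphi(\xi)|\le2\pi D\tau$ for $i\le l$. The continuous function $\omega(\xi)=\max_{\zeta\in R(\xi)}(\varphi(\zeta)-\varphi(\xi))^2$ thus has integral at most $(2\pi D\tau)^2+4D^2\tau$ over the cube.

For $m>2k$, the vector $f_v=\varphi(v/m)$ is orthogonal to $\1$ and has $\|f\|^2=ND/2$. By \eqref{eq:energy} and uniform convergence,
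\[
f^\top\Lcal_pf\le\frac{N\Lambda}{2}\Big(\frac{2\pi k}{m}\Big)^2,\qquad
f^\top\Lcal_cf\le\frac N2\Big(\int_{[0,1]^D}\omega+o(1)\Big).
\]
Letting $m\to\infty$ in \eqref{eq:gap} gives $\varepsilon D\le(2\pi D\tau)^2+4D^2\tau$. This is false for small $\tau$.
\end{pf}

\section{Examples}\label{sec:examples}

Consider first the agents simulated in \cite{turan1},
\[
A=\begin{bmatrix}1&2\\0&1.5\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad A_p=0.3A .
\]
Place them on a chain with weights in $(0,0.1]$, so that we can take $\Lambda=0.4$. Then $A-\lambda A_p=sA$ with $s\in[0.88,1]$, and each pair $(sA,B)$ is controllable. For $K_0=-0.94\,[\,0.5\ \ 2.5\,]$,
\[
K_0(z\I-sA-BK_0)^{-1}B=\frac{-0.94\,(2.5z-1.5s)}{z^2-2.5(s-0.94)z+1.5s(s-0.94)},
\]
where the denominator is the characteristic polynomial of $sA+BK_0$. For $|z|\ge1$, its modulus is at least $0.76|z|^2$, and that of the numerator is at most $3.76|z|$. Both assumptions hold, $H<5$, and $\eta=0.2$ is admissible. Since $2\sqrt{99}<20$, one hundred links per agent suffice for all large $N$.

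If the Laplacians must commute, the cost has order $\log N$ when all weights equal $0.1$. It has order $N$, with probability one, when the weights are drawn independently and uniformly from $[0.099,0.1]$.

The same gap occurs for first-order agents. Take $A=1.1$, $A_p=B=1$ and chain weights in $(0,0.05]$. With $\Lambda=0.2$ and $K_0=-1$ we get $H=1/0.9$. Since $2\sqrt3/4<0.9$, four links per agent suffice for all large $N$, while for generic weights a commuting design has cost of order $N$.

\section{Conclusion and Future Perspectives}\label{sec:conclusion}

For strictly unstable, controllable and weakly coupled agents on a grid, commutation of the Laplacians changes the order of the communication needed for consensus. A bounded number of links per agent suffices without it. With it, the cost is linear in $N$ for generic physical weights, logarithmic for equal weights, and unbounded for every choice of positive weights. Designs of bounded cost for these networks therefore have to be analyzed by methods that allow non-commuting Laplacians.

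Three questions remain. Proposition~\ref{prop:all} gives no rate, and we do not know whether some weights bring $\qc$ below order $\log N$. Proposition~\ref{prop:generic} bounds the largest number of links at an agent, with constants that we have not optimized, and it leaves open whether the total number of links must have order $N^2$. Finally, we do not know whether a degree bound of order $q$ holds in Proposition~\ref{prop:local} without a condition on the diameter.

\begin{thebibliography}{99}

\bibitem{alon} N. Alon and Y. Roichman. Random Cayley graphs and expanders. \emph{Random Structures \& Algorithms}, 5, 1994.

\bibitem{boccaletti} S. Boccaletti, D.-U. Hwang, M. Chavez, A. Amann, J. Kurths and L. M. Pecora. Synchronization in dynamical networks: Evolution along commutative graphs. \emph{Physical Review E}, 74:016102, 2006.

\bibitem{carli} R. Carli, F. Fagnani, A. Speranzon and S. Zampieri. Communication constraints in the average consensus problem. \emph{Automatica}, 44, 2008.

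\bibitem{delgenio} C. I. del Genio, J. G\'omez-Garde\~nes, I. Bonamassa and S. Boccaletti. Synchronization in networks with multiple interaction layers. arXiv:1611.05406, 2016.

\bibitem{friedman} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Memoirs of the American Mathematical Society}, 195, 2008.

\bibitem{fmt} J. Friedman, R. Murty and J.-P. Tillich. Spectral estimates for Abelian Cayley graphs. \emph{Journal of Combinatorial Theory, Series B}, 96, 2006.

\bibitem{goldin} D. Goldin and J. Raisch. On the weight controllability of consensus algorithms. \emph{European Control Conference}, 2013.

\bibitem{lu} K.-S. Lu, A. Ortega, D. Mukherjee and Y. Chen. DCT and DST filtering with sparse graph operators. arXiv:2103.11529, 2021.

\bibitem{mann} H. B. Mann. On linear relations between roots of unity. \emph{Mathematika}, 12, 1965.

\bibitem{poignard} C. Poignard, T. Pereira and J. P. Pade. Spectra of Laplacian matrices of weighted graphs: structural genericity properties. \emph{SIAM Journal on Applied Mathematics}, 78, 2018.

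\bibitem{sandryhaila} A. Sandryhaila and J. M. F. Moura. Discrete signal processing on graphs. \emph{IEEE Transactions on Signal Processing}, 61, 2013.

\bibitem{sorrentino} F. Sorrentino. Synchronization of hypernetworks of coupled dynamical systems. \emph{New Journal of Physics}, 14:033035, 2012.

\bibitem{spielman} D. A. Spielman and S.-H. Teng. Spectral partitioning works: planar graphs and finite element meshes. \emph{Linear Algebra and its Applications}, 421, 2007.

\bibitem{turan1} M. S. Turan, L. Xu and G. Ferrari-Trecate. Consensusability of linear interconnected multi-agent systems. arXiv:2003.07121, 2020.

\bibitem{turan2} M. S. Turan, L. Xu and G. Ferrari-Trecate. On consensusability of linear interconnected multi-agent systems and simultaneous stabilization. arXiv:2010.10632, 2020.

\bibitem{you} K. You and L. Xie. Network topology and communication data rate for consensusability of discrete-time multi-agent systems. \emph{IEEE Transactions on Automatic Control}, 56, 2011.

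\end{thebibliography}

\end{document}
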